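# Approximate classification of regular sources via non-sequential recursive pair substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair substitution applied to two Markov sources multiplies entropy and relative entropy by the same factor. We ask what else is preserved. We consider finite families of regular sources, a class which contains all Markov sources with positive transition probabilities. We compute exactly how close two such families can be brought by freely chosen pair substitutions, measuring closeness by the ratios of corresponding log-probabilities. If the alphabet sizes $m,m'$ satisfy $(m-1)/(m'-1)\in2^{\mathbb Z}$, the answer is the Hausdorff distance between two convex regions of normalized cross entropies. Otherwise it is infinite.

## 1. Introduction

Non-sequential recursive pair substitution (NSRPS), known in language modelling as byte-pair encoding, repeatedly replaces a pair of adjacent letters with a new letter. It can be viewed as a renormalization of the source. As for any renormalization, one would like to know which features of the starting point are retained and which can be erased.

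In [2] Benedetto, Caglioti and Gabrielli, following Grassberger [1], showed that a substitution multiplies the entropy of an ergodic source $\mu$ by the inverse contraction rate $Z^\mu$. In [3] Benedetto, Caglioti, Cristadoro and Degli Esposti applied the same substitution to $\mu$ and to a Markov source $\nu$ whose marginals dominate those of $\mu$. They found that the relative entropy $d(\mu\|\nu)$ is also multiplied by $Z^\mu$, so that $d(\mu\|\nu)/h(\mu)$ is an invariant of the pair. For a single source, an approximate renormalization group analysis in [4] finds scaling laws which do not depend on the source.

Related invariants are known in symbolic dynamics. In [5] it is shown that $\det(\mathrm{Id}-V)$ is a flow invariant of the shift with transition matrix $V$. The beta function of a Markov chain [6] is invariant under several kinds of coding, but it does not classify chains up to finite equivalence [7]. The invariant of stochastic almost flow equivalence in [8] is also incomplete in general. The pressure function determines a measure in some cases [9] but not in others [10]. These works concern exact equivalences. Closer in spirit to our result is [14], where Rényi divergences decide, generically, when large independent samples of one pair of distributions can be turned into those of another by a stochastic map.

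In this paper we ask whether relative entropy is all that pair substitutions remember of a pair of sources. Given two pairs, or two families of $k$ sources, we apply one list of substitutions to all the members of the first family and another list to all the members of the second. We then rename the letters and compare the log-probabilities of all words. How close can the two families become?

For regular sources (positive and weakly dependent, see (2.1)) we give an exact formula. It shows that there are exactly two obstructions to making the families arbitrarily close. One is the odd part of $m-1$, where $m$ is the size of the alphabet. The other is a convex region $\Sigma\subset\mathbb R^k$, of which the invariant of [3] describes one boundary point. The region is dual to the Manhattan curve, an object familiar in geometry [11, 12, 13]. Its invariance is the easier half of the result. The main point is that there is no further obstruction.

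Section 2 defines the region, and section 3 the distance to be computed. In section 4 we prove that the two obstructions are invariant. Section 5 contains the main theorem, and section 6 its consequences.

## 2. Definitions and notations

Let $A$ be a finite alphabet with at least two letters, $A^*$ the set of nonempty finite words, and $|w|$ the length of $w$. A *source* is a stationary probability measure on $A^{\mathbb Z}$. The set $\mathcal M$ of sources is weakly compact, and the entropy $h$ is affine and upper semicontinuous on it. Logarithms are natural, and $f\asymp g$ means that $f/g$ lies between two positive constants.

A source $\mu$ is *regular* if all words have positive probability and there is a nondecreasing $\omega(n)=o(n)$ such that
$$|\log\mu(uv)-\log\mu(u)-\log\mu(v)|\le\omega(|v|)\qquad(u,v\in A^*).\tag{2.1}$$
This is a mirror image of the decoupling condition of [15]. It holds for Markov sources of any order with positive transition probabilities. More generally, it holds whenever the probability of a letter is a positive continuous function of the past.

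A *family* $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$ consists of sources on one alphabet which have the same words of positive probability. These words are called *admissible*. The family is regular if its members are. We define:

*information vector of an admissible word*
$$I(w)=(-\log\mu_1(w),\dots,-\log\mu_k(w));$$

*distance between positive vectors*
$$D(x,y)=\max_i|\log(x_i/y_i)|.$$

We write $D_H$ for the associated Hausdorff distance. Note that $D(tx,ty)=D(x,y)$ and
$$D\Big(\sum_jx^j,\sum_jy^j\Big)\le\max_jD(x^j,y^j).\tag{2.2}$$

For a regular family we also define:

*cross entropies of a source $\rho\in\mathcal M$*
$$c(\rho)=\big(h(\rho\|\mu_1),\dots,h(\rho\|\mu_k)\big)=\lim_{n\to\infty}c_n(\rho),\qquad c_n(\rho)=\frac1n\sum_{|w|=n}\rho(w)I(w);$$

*cross entropy region*
$$\Sigma=\{\,c(\rho)/\eta:\ \rho\in\mathcal M,\ 0<\eta\le h(\rho)\,\}.$$

Since $h(\rho)\le h(\rho\|\mu_i)$, the region lies in $[1,\infty)^k$. For a pair $(\mu,\nu)$ it touches the line $x_1=1$ at the point $(1,\,1+d(\mu\|\nu)/h(\mu))$.

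Let $\rho_w$ be the source carried by the periodic sequence $\dots www\dots$. We use the process-level large deviation principle for the uniform Bernoulli source [16, Ch. IX]: for $F$ closed and $O$ open in $\mathcal M$,
$$\limsup_n\frac1n\log\#\{w\in A^n:\rho_w\in F\}\le\sup_Fh,\qquad
\liminf_n\frac1n\log\#\{w\in A^n:\rho_w\in O\}\ge\sup_Oh.\tag{2.3}$$

**Lemma 2.1.** *For a regular family the following hold.*

(a) *Each coordinate of $I(w)$ is $\asymp|w|$.*

(b) *The map $c$ is well defined, affine and continuous, and $J(w):=|w|\,c(\rho_w)=I(w)+o(|w|)$.*

(c) *The region $\Sigma$ is closed, and a positive vector $x$ belongs to it if and only if*
$$\limsup_{t\to\infty}\frac1t\log\#\{w\text{ admissible}:D(I(w),tx)\le\gamma\}\ge1\quad\text{for every }\gamma>0.\tag{2.4}$$

*Proof.* By (2.1) with $|v|=1$, the conditional probabilities of letters are bounded away from $0$, hence also from $1$. This gives (a).

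Cut $w$ into blocks of length $\ell$ in the $\ell$ possible ways, apply (2.1), and average. In each coordinate,
$$\big|I(w)-|w|\,c_\ell(\rho_w)\big|\le|w|\,\omega(\ell)/\ell+O_\ell(1).$$
Integrating over $w\in A^n$ with respect to $\rho$ gives $|c_n(\rho)-c_\ell(\rho)|\le\omega(\ell)/\ell+O_\ell(1/n)$. So $c_n$ converges uniformly, and (b) follows.

The region is closed by compactness of $\mathcal M$ and semicontinuity of $h$. If $x=c(\rho)/\eta\in\Sigma$, we obtain (2.4) from (2.3) by counting the words of length $\lfloor t/\eta\rfloor$ with $\rho_w$ near $\rho$.

Conversely, assume (2.4). The words counted there have lengths $\asymp t$. Keep only the most frequent length $n$, and pass to a sequence of $t$ which realizes the upper limit and along which $n/t\to s$. By (2.3) the closed set $\{\rho:D(sc(\rho),x)\le2\gamma\}$ contains a source with $sh(\rho)\ge1$. So $x$ is within $2\gamma$ of $\Sigma$ for every $\gamma$. $\square$

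For families which are not regular we take (2.4) as the definition of $\Sigma$.

## 3. Pair substitutions on families of sources

The pair substitution $G=G_{ab}^\alpha$ replaces the occurrences of $ab$, from left to right, with a new letter $\alpha$. For all the sources that we transform, runs of equal letters are almost surely finite, so $G$ acts on almost every two-sided sequence.

A *cut* is a gap between consecutive positions which does not lie inside a replaced pair. Let $E$ be the event that there is a cut between positions $0$ and $1$, and let $Z^\mu=1/\mu(E)$. The transformed source $\mathcal G\mu$ is the law, given $E$, of the new sequence read from that cut. For ergodic $\mu$ this is the definition by frequencies used in [2, 3]. Letters of probability zero are removed from the alphabet.

A substitution acts on a family by acting on each member. We write $\bar{\mathcal G}$ for the action of a finite list of substitutions.

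Let $\boldsymbol\mu$ and $\boldsymbol\mu'$ be two families of $k$ sources. Primes will always refer to the second. Consider the bijections $\sigma$ between the alphabets which carry admissible words onto admissible words, and put
$$\Delta(\boldsymbol\mu,\boldsymbol\mu')=\min_\sigma\ \sup_{w\text{ admissible}}D\big(I(w),I'(\sigma w)\big),$$
with $\Delta=\infty$ if there is no such $\sigma$. Thus $\Delta\le\delta$ means that, after renaming the letters,
$$\mu_i(w)^{e^{\delta}}\le\mu_i'(w)\le\mu_i(w)^{e^{-\delta}}\qquad\text{for every word }w\text{ and every }i.$$
The quantity we want to compute is
$$\Delta_*(\boldsymbol\mu,\boldsymbol\mu')=\inf_{\bar{\mathcal G},\,\bar{\mathcal G}'}\Delta(\bar{\mathcal G}\boldsymbol\mu,\bar{\mathcal G}'\boldsymbol\mu').$$

Our lists will be built from one operation. To *expand* a letter $a$ of the current alphabet $W$, substitute $aa$ and then $ab$ for every other $b\in W$. Reading from the left, this joins each unused $a$ to the letter after it. A gap remains a cut exactly when the run of $a$'s just before it has even length. The operation is a variant of Tunstall's step [17] and of Lazard elimination [18].

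Start from a regular source on $W_0=A$, and identify each letter with the word of $A^*$ that it stands for. Expanding $a_1,a_2,\dots$ gives the alphabets
$$W_n=(W_{n-1}\setminus\{a_n\})\cup a_nW_{n-1},\qquad|W_n|-1=2^n(|A|-1).\tag{3.1}$$
Each $W_n$ is a complete prefix code. An expanded word stays a proper prefix of later letters, so no word is expanded twice.

By induction, the event $E_n$ that the cut at the origin survives depends only on the past. Given $E_n$, the new sequence is the parsing of the future into words of $W_n$. So the transformed source is $\mu^{(n)}(w_1\dots w_p)=\mu(w_1\cdots w_p\mid E_n)$. The bounds (2.1) on conditional probabilities extend from cylinders to all events of the past, and therefore
$$\Big|\log\mu^{(n)}(w_1\dots w_p)-\sum_j\log\mu(w_j)\Big|\le\sum_j\omega(|w_j|).\tag{3.2}$$
For the same reason $\mu^{(n)}$ is regular.

The plan is as follows. We first show that no substitution changes $\Sigma$ or the odd part of a certain determinant, which bounds $\Delta_*$ from below. For the upper bound we expand letters in the two alphabets simultaneously, always taking two letters with similar information vectors. The very long letters can then be matched according to the way they were built. Hall's theorem turns this partial matching into a complete one.

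## 4. Invariance of the cross entropy region

A general substitution creates forbidden pairs, so we need a class larger than the regular one. A family is *tame* if:

- (T1) a word is admissible whenever all its pairs of consecutive letters are;
- (T2) each coordinate of $I(w)$ is $\asymp|w|$ for long admissible $w$;
- (T3) adding a letter at either end of $w$ changes $I(w)$ by $o(|w|)$, if the result is admissible.

Let $V$ be the $0$–$1$ matrix of admissible pairs. A regular family is tame and has $\det(\mathrm{Id}-V)=1-|A|$.

**Theorem 4.1 (Invariants of a pair substitution).** *Let $\boldsymbol\mu$ be tame and $G=G_{ab}^\alpha$, with $ab$ admissible. Then $\mathcal G\boldsymbol\mu$ is tame and has the same region as $\boldsymbol\mu$. The number $\det(\mathrm{Id}-V)$ is unchanged if $a\ne b$ and is doubled if $a=b$.*

The preservation of pair constraints is Theorem 2.1 of [2]. For $a\neq b$ the last assertion is an instance of [5].

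*Proof.* Let $S$ replace $\alpha$ with $ab$. Define a $0$–$1$ matrix $\tilde V$ on $A\cup\{\alpha\}$ by allowing the pair $uv$ when $S(uv)$ is admissible, with the exception of $ab$ and, if $a=b$, of $a\alpha$. Transformed sequences obey $\tilde V$. Call a letter *live* if its row and its column in $\tilde V$ are both nonzero. Only live letters can have positive probability.

Let $y$ be a word of live letters which obeys $\tilde V$, and choose letters $u,v$ such that $uyv$ obeys $\tilde V$. If $a=b$ and $y$ begins with $a$ or $\alpha$, choose $u\notin\{a,\alpha\}$. This is possible, since otherwise only $a$ could precede $a$, and $\mu_i(a^n)=\mu_i(a)$ would contradict (T2).

The word $S(uyv)$ is admissible by (T1). In each of its occurrences, $S(y)$ lies between two cuts and is transformed into $y$. Hence
$$Z^{\mu_i}\mu_i(S(uyv))\le\mathcal G\mu_i(y)\le Z^{\mu_i}\mu_i(S(y)).$$
So these words $y$ are exactly the admissible words of every $\mathcal G\mu_i$, and by (T3) their information vectors are $I(S(y))+o(|y|)$. Since $|y|\le|S(y)|\le2|y|$, the new family is tame.

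The map $S$ is injective on admissible words. Conversely, each admissible $w$ is obtained from some $S(y)$, with $y$ admissible, by deleting at most one letter at each end: take the new letters which cover a typical occurrence of $w$. The counts in (2.4) for the two families therefore bound each other, up to a factor $4$ and an arbitrarily small change of $\gamma$. So the regions are equal.

Deleting the letters which are not live does not change $\det(\mathrm{Id}-\tilde V)$. The columns $a$ and $\alpha$ of $\tilde V$ coincide. Subtracting column $a$ from column $\alpha$ in $\mathrm{Id}-\tilde V$, and writing $e_a$ for the coordinate vectors, we get
$$\det(\mathrm{Id}-\tilde V)=\det\begin{pmatrix}\mathrm{Id}-V+e_ae_b^T&-e_a\\-e_b^TV&1\end{pmatrix}
=\det\big((\mathrm{Id}+e_ae_b^T)(\mathrm{Id}-V)\big).$$
The first factor has determinant $1$ if $a\ne b$ and $2$ if $a=b$. $\square$

**Corollary 4.2.** *For regular families, $\Delta_*\ge D_H(\Sigma,\Sigma')$. Moreover $\Delta_*=\infty$ unless $(|A|-1)/(|A'|-1)\in2^{\mathbb Z}$.*

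*Proof.* Suppose that two transformed families have $\Delta=\delta<\infty$, attained by $\sigma$. Their matrices of admissible pairs agree up to renaming, so Theorem 4.1 gives the arithmetic condition. Their regions are still $\Sigma$ and $\Sigma'$.

Let $x\in\Sigma$, and suppose that the closed ball of radius $\delta$ about $x$ misses $\Sigma'$. By compactness it is covered by finitely many open balls for which the exponent in (2.4), for the second family, is less than $1$. These also cover the ball of radius $\delta+\gamma$ for some $\gamma>0$. But $\sigma$ injects the words with information vector within $\gamma$ of $tx$ into those with vector within $\delta+\gamma$ of $tx$. This contradicts $x\in\Sigma$. The same argument applies with the families exchanged. $\square$

*Example.* Let $\mu$ be memoryless on eight letters, with probabilities
$$\left(\tfrac18,\tfrac18,\tfrac18,\tfrac1{16},\tfrac1{16},\tfrac1{16},\tfrac1{32},\tfrac{13}{32}\right).$$
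Obtain $\nu$ by exchanging one $\frac18$ with $\frac1{32}$. Obtain $\nu'$ by exchanging the three $\frac18$ with the three $\frac1{16}$. The three sources have the same entropy, and
$$d(\mu\|\nu)=d(\nu\|\mu)=d(\mu\|\nu')=d(\nu'\|\mu)=\tfrac3{16}\log2 .$$
However, the supremum of $x_2/x_1$ on the region is $5/3$ for $(\mu,\nu)$ and $4/3$ for $(\mu,\nu')$. So $\Delta_*\ge\frac12\log\frac54$. Pair substitutions thus remember more than the entropies and the relative entropies.

## 5. The convergence

We now show that the lower bound is sharp.

**Theorem 5.1 (Distance between families via NSRPS).** *Let $\boldsymbol\mu$ and $\boldsymbol\mu'$ be regular families of $k\ge1$ sources, on alphabets $A$ and $A'$. Then*
$$\Delta_*(\boldsymbol\mu,\boldsymbol\mu')=\begin{cases}D_H(\Sigma,\Sigma')&\text{if }(|A|-1)/(|A'|-1)\in2^{\mathbb Z},\\ \infty&\text{otherwise.}\end{cases}$$

Only the upper bound in the first case remains to be proved. Expansions preserve regularity and the region, so by (3.1) we may assume $|A|=|A'|$. Put $\delta=D_H(\Sigma,\Sigma')$. This is finite, because each region is at finite distance from the ray $\{(t,\dots,t):t\ge1\}$.

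Fix $0<\varepsilon\le1/100$. Constants may depend on $\varepsilon$ and on the families. Every definition and lemma below also applies with the two families exchanged.

### The order of the expansions

On the convex cone $\mathcal C=\{tc(\rho):t>0,\ \rho\in\mathcal M\}$ put
$$\psi(x)=\max\{th(\rho):tc(\rho)=x\},\qquad\text{so that}\qquad\Sigma=\{x\in\mathcal C:\psi(x)\ge1\}.$$
This is the analogue of Quint's growth indicator [12]. It is nonnegative, concave and homogeneous, hence superadditive. It is positive and continuous on the relative interior of $\mathcal C$.

To stay away from the boundary, fix $x_*$ in the relative interior and put $T_\theta x=x+\theta x_1x_*$ for $\theta>0$. This linear map sends $\mathcal C$ into its relative interior, and $\psi\circ T_\theta\ge\psi$.

Choose $\theta_0$ such that $D(T_{\theta_0}x,x)\le\varepsilon$ on $\mathcal C$, and let $\mathcal C_0=T_{\theta_0}\mathcal C$. This is a convex cone with compact base, on which $\psi(x)\asymp|x|$. Then choose $\theta_1\le\theta_0$ so small that
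$$\phi:=\psi\circ T_{\theta_1}\le e^\varepsilon\psi\quad\text{on }\mathcal C_0 .$$
The function $\phi$ is positive, continuous, homogeneous and superadditive on all of $\mathcal C$. The *rank* of a word is
$$g(w)=\phi(J(w))\asymp|w|.$$
Both $J$ and $g$ are unchanged by cyclic rotation of the word.

**Lemma 5.2.**

(i) *At most $e^{L+o(L)}$ words have rank at most $L$.*

(ii) *If $w=w_1\cdots w_p$, then $I(w)=\sum_jI(w_j)+o(|w|)$ and $g(w)\ge(1-o(1))\sum_jg(w_j)$ as $\min_j|w_j|\to\infty$, uniformly in $p$.*

(iii) *Uniformly for $z\in\mathcal C_0$ with $|z|\to\infty$, there are at least $e^{\psi(z)-o(|z|)}$ words $u$ of a common length with $J(u)=z+o(|z|)$.*

(iv) *For each sufficiently long $w\in A^*$ there is $y\in\mathcal C_0'$ with $\psi'(y)\ge e^{3\varepsilon}g(w)$ and $D(I(w),y)\le\delta+6\varepsilon$.*

*Proof.* (i) The function $f=\phi\circ c$ is continuous and positive on $\mathcal M$, and $f\ge h$. Given $\gamma>0$, apply (2.3) to the finitely many closed sets $\{f\le j\gamma\}$, $j\in\mathbb N$. It follows that at most $C_\gamma e^{L+2\gamma n}$ words of length $n$ have rank at most $L$. Only lengths $n=O(L)$ occur.

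(ii) The first assertion follows from (2.1). By Lemma 2.1 it also holds for $J$. Now use that $\phi$ is superadditive, and uniformly continuous on the compact convex set $c(\mathcal M)$.

(iii) Write $z=tc(\rho)$ with $\psi(z)=th(\rho)$. For a fixed direction of $z$, apply (2.3) to the words of length $\lfloor t\rfloor$. The estimate is uniform because $\psi$ is continuous on the compact base of $\mathcal C_0$, so finitely many directions suffice for any given accuracy.

(iv) Let $x=T_{\theta_1}J(w)$. Then $D(I(w),x)\le2\varepsilon$ and $x/g(w)\in\Sigma$. Hence there is $x'\in\mathcal C'$ with $D(x,x')\le\delta$ and $\psi'(x')\ge g(w)$. Take $y=e^{3\varepsilon}T'_{\theta_0'}x'$. $\square$

We can now define the two lists. Let $L_n$ be the least rank of a letter of $W_n$ or of $W_n'$. Take a letter of that rank, and take in the other alphabet a letter whose information vector is nearest to its own in the distance $D$. Call these two letters $a_{n+1}\in W_n$ and $a'_{n+1}\in W'_n$, and expand both. At all times $|W_n|=|W_n'|$.

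Since no word is expanded twice, $L_n\to\infty$, and so the least length of a letter tends to infinity. By (ii), $L_n$ is eventually nondecreasing. By (i),
$$n\le e^{L_n+o(L_n)}.\tag{5.1}$$
From now on $n$ is large and $L=L_n$.

### Counting the letters

The next lemma says that, somewhat above rank $L$, the letters are almost as numerous on the exponential scale as arbitrary words.

**Lemma 5.3.** *If $y\in\mathcal C_0$ and $e^{3\varepsilon}L\le\psi(y)\le L^5$, then more than $\exp(e^{-\varepsilon}\psi(y))$ letters $w\in W_n$ satisfy $D(I(w),y)\le\varepsilon$.*

*Proof.* Let $r=\lfloor2\psi(y)/(e^{3\varepsilon}L)\rfloor$ and $z=y/r$. Then $2\le r\le2L^4$ and
$$\tfrac12e^{3\varepsilon}L\le\psi(z)\le\tfrac34e^{3\varepsilon}L.$$
Let $Q$ be the set of words given by (iii), and let $\ell=O(L)$ be their length. Their ranks are at most $e^\varepsilon\psi(z)+o(L)<0.8L$. Let $j\le n$ be the first index with $L_j\ge0.45L$. By (i), $j\le e^{0.45L+o(L)}$.

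Every word has a rotation which is either a product of letters of $W_j$ or a power of one of $a_1,\dots,a_j$. This is the usual conjugacy argument for eliminations [18], by induction on the step. A product of letters of $W_{i-1}$ which is not a power of $a_i$ can be rotated so as to end with a letter other than $a_i$. It is then a product of letters of $W_i$.

At most $j\ell=o(|Q|)$ words of $Q$ are rotations of such powers. By (ii), a product of two or more letters of $W_j$ has rank at least $0.9L-o(L)$. So every other word of $Q$ is a rotation of a single letter of $W_j$. We obtain a set $P\subset W_j$ of words of length $\ell$ with
$$|P|\ge e^{\psi(z)-o(L)},\qquad I(p)=z+o(L)\quad(p\in P).$$
Their ranks are less than $L$, so they are all expanded at steps between $j+1$ and $n$.

Take an $r$-element subset of $P$ and list it as $p_1,\dots,p_r$ in order of expansion. Put
$$v_2=p_1p_2,\qquad v_i=p_iv_{i-1}\quad(3\le i\le r).$$
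The expansion of $p_1$ creates $v_2$. The expansion of $p_i$ creates $v_i$, provided that $v_{i-1}$ is still a letter. Thus $v_r\in W_n$, unless one of $v_2,\dots,v_r$ is among $a_1,\dots,a_n$.

Any $v_i$ determines $p_1$ and $p_2$ through its last $2\ell$ symbols. By (5.1), the proportion of subsets which fail is therefore at most
$$n\,r^2/|P|^2\le\exp\big(L-e^{3\varepsilon}L+o(L)\big)\to0 .$$
The other subsets give at least $\frac12(|P|/r)^r\ge e^{\psi(y)-o(rL)}$ distinct letters. By (ii), each of them has $I(v_r)=y+o(rL)$. Since $rL\asymp\psi(y)\asymp|y|$, the lemma follows. $\square$

Apply (iv) to the letter of least rank, and then Lemma 5.3 in the other alphabet. This shows that
$$D\big(I(a_i),I'(a_i')\big)\le\delta+7\varepsilon\qquad\text{for all large }i.\tag{5.2}$$
In particular there is a constant $C$ such that all the $a_i$ and $a_i'$ with $i\le n$ have length at most $CL$.

### Matching the letters

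**Lemma 5.4.** *There is a bijection $\tau:W_n\to W_n'$ such that $D(I(w),I'(\tau w))\le\delta+8\varepsilon$ whenever $|w|\ge L^3$ or $|\tau w|\ge L^3$.*

*Proof.* Call a word *short* if its length is at most $CL$. Let $j$ be the first index for which $M=|W_j|$ exceeds the number of short words. By (3.1), $j\asymp L$. Up to step $\min(j,n)$ all letters have length at most $R=1+jCL=O(L^2)$. So if $j\ge n$, any bijection will do.

Otherwise we construct, for $j\le i\le n$, sets $U_i\subset W_i$ and $U_i'\subset W_i'$ and a bijection $\tau_i$ between their complements. Each of the two sets will have $M$ elements, all of length at most $R$, and will contain every short letter of its alphabet. We start with $U_j=W_j$ and $U_j'=W_j'$.

At step $i$ the letter $a_i$ is short, so it lies in $U_{i-1}$. Let $U_i$ consist of the $M$ shortest of the $2M-1$ elements of
$$Y=(U_{i-1}\setminus\{a_i\})\cup a_iU_{i-1}.$$
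They have length at most $R$, because the $M$ elements of $(U_{i-1}\setminus\{a_i\})\cup\{a_ia_i\}$ do. The other elements of $Y$ have length at most $2R$, and by the choice of $M$ they are not short.

Define $Y'$ and $U_i'$ in the same way, and let $\tau_i$ match $Y\setminus U_i$ with $Y'\setminus U_i'$ arbitrarily. For $w\in W_{i-1}\setminus U_{i-1}$ put
$$\tau_i(w)=\tau_{i-1}(w),\qquad\tau_i(a_iw)=a_i'\,\tau_{i-1}(w).$$

Finally, extend $\tau_n$ to $\tau$ by any bijection $U_n\to U_n'$. Every matched pair has the form
$$w=a_{i_1}\cdots a_{i_p}b,\qquad\tau w=a'_{i_1}\cdots a'_{i_p}b',$$
with $p\ge0$, all indices larger than $j$, and $|b|,|b'|\le2R$. Since $j\to\infty$ with $n$, the factors $a_{i_s}$ and $a'_{i_s}$ are long and satisfy (5.2). If either word has length at least $L^3$, then both have length at least a constant times $L^3$, so $b$ and $b'$ are negligible. We conclude by (2.1) and (2.2). $\square$

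**Lemma 5.5.** *There is a bijection $\sigma:W_n\to W_n'$ with $D(I(w),I'(\sigma w))\le\delta+11\varepsilon$ for every $w\in W_n$.*

*Proof.* Suppose not. By Hall's marriage theorem there are $X\subset W_n$ and $X'\subset W_n'$ with $|X|+|X'|>|W_n|$ and
$$D(I(w),I'(w'))>\delta+11\varepsilon\qquad(w\in X,\ w'\in X').\tag{5.3}$$
Let $B$ be the set of $w\in X$ with $D(I(w),I'(\tau w))>\delta+8\varepsilon$. By (5.3), $\tau(X\setminus B)$ is disjoint from $X'$. Hence the set
$$F=W_n'\setminus\big(X'\cup\tau(X\setminus B)\big)$$
has fewer elements than $B$. In particular $B$ is not empty. Let $g_0$ be the largest rank in $B$. By Lemma 5.4, $L\le g_0=O(L^3)$, and by (i),
$$|F|<|B|\le\exp(e^\varepsilon g_0).$$

Consider
$$\Omega=\{y\in\mathcal C_0':\ e^{3\varepsilon}g_0\le\psi'(y)\le L^5\}.$$
This set is connected, being homeomorphic to the product of a convex set and an interval. Say that $y\in\Omega$ is *reached* if $D(I(w),y)\le\delta+9\varepsilon$ for some $w\in X$. Applying (iv) to an element of $B$ of rank $g_0$ gives a reached point.

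Suppose that $y$ is reached by $w$, and that $\tilde y\in\Omega$ satisfies $D(y,\tilde y)\le\varepsilon$. By Lemma 5.3, more than $|F|$ letters of $W_n'$ have information vector within $\varepsilon$ of $\tilde y$. These vectors are within $\delta+11\varepsilon$ of $I(w)$, so none of these letters is in $X'$. One of them is therefore $\tau\tilde w$ with $\tilde w\in X\setminus B$, and then $\tilde w$ reaches $\tilde y$. By connectedness, all of $\Omega$ is reached.

This has two consequences.

1. The set $X$ contains a letter of length $\asymp L^4$. Indeed, a point with $\psi'(y)=L^4$ is reached.
2. The set $X'$ contains no letter $w'$ with $L^{7/2}\le|w'|\le L^{9/2}$. Indeed, the point $T'_{\theta_0'}J'(w')$ lies in $\Omega$ and is within $2\varepsilon$ of $I'(w')$. It is reached, so $w'\notin X'$ by (5.3).

Our assumptions are symmetric in the two families. So the first conclusion also holds for $X'$, and this contradicts the second. $\square$

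*Proof of Theorem 5.1.* All words over $W_n$ and over $W_n'$ are admissible, and the least length of a letter tends to infinity. By (3.2), for large $n$ the information vector of any word $w_1\dots w_p$ for the family $\boldsymbol\mu^{(n)}$ is within $\varepsilon/2$ of $\sum_jI(w_j)$ in the distance $D$. The same holds for the second family. Lemma 5.5 and (2.2) now give
$$\Delta(\boldsymbol\mu^{(n)},\boldsymbol\mu'^{(n)})\le\delta+12\varepsilon .$$
Since $\varepsilon$ can be arbitrarily small, the theorem follows from Corollary 4.2. $\square$

## 6. Conclusions and remarks

Call two regular families *equivalent* if $\Delta_*=0$. Equivalence can be tested with the pressure
$$\Pi(s)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}\mu_1(w)^{s_1}\cdots\mu_k(w)^{s_k},\qquad s\in\mathbb R^k.$$

**Corollary 6.1.** *Two regular families are equivalent if and only if $|A|-1$ and $|A'|-1$ have the same odd part and $\{\Pi\le0\}=\{\Pi'\le0\}$.*

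*Proof.* By Lemma 2.1, (2.3) and Varadhan's lemma, $\Pi(s)=\max_\rho\,(h(\rho)-s\cdot c(\rho))$. A source of zero entropy is a limit of mixtures of positive entropy. Hence $\Pi(s)\le0$ exactly when $s\cdot x\ge1$ on $\Sigma$.

The region is closed, convex, contained in $\{x_1\ge1\}$, and stable under multiplication by $t\ge1$. By separation it is the intersection of the half-spaces $\{s\cdot x\ge1\}$ which contain it. So $\Sigma$ and $\{\Pi\le0\}$ determine each other, and Theorem 5.1 applies. $\square$

For a pair of 1-Markov sources, $e^{\Pi(s,t)}$ is the spectral radius of the matrix $\big(\mu(b|a)^s\nu(b|a)^t\big)_{a,b}$. The set $\{\Pi=0\}$ is the Manhattan curve of the pair.

A single regular source always has $\Sigma=[1,\infty)$. So all regular sources on $2,3,5,9,\dots$ letters are equivalent to the fair coin, while no regular source on $4$ letters can be brought within finite distance of it. Also, by (2.4), a family of positive Markov sources is equivalent to its time reversal.

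For $k\ge2$ there is a large space of classes. Call a set $K\subset[1,\infty)^k$ *feasible* if:

- it is closed, convex and stable under multiplication by $t\ge1$;
- it meets each hyperplane $x_i=1$;
- the ratios $x_i/x_j$ are bounded on it.

The region of a regular family is feasible. Up to approximation there is no other restriction.

**Proposition 6.2.** *For every feasible $K$ there are positive memoryless families on $m$ letters whose regions converge to $K$ in $D_H$ as $m\to\infty$.*

*Proof.* Fix $\gamma>0$. Divide the directions of $K$ into finitely many small cells, and choose in each cell a point of $K$ with nearly minimal first coordinate. Add a point of $K$ on each hyperplane $x_i=1$. This gives points $x^1,\dots,x^p$ such that
$$K_\gamma=\Big\{\sum_jt_jx^j:\ t_j\ge0,\ \sum_jt_j\ge1\Big\}\subset K$$
is within $\gamma$ of $K$.

Split the $m$ letters into $p$ nearly equal classes, and let $\mu_i(a)$ be proportional to $m^{-x_i^j}$ on class $j$. For large $m$ the normalizing sums lie in $[1/(2p),1]$. If $\rho$ gives the classes frequencies $\pi_j$, then
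$$c(\rho)=\log m\sum_j\pi_jx^j+O(1),\qquad h(\rho)\le\log m .$$
For every $\pi$, some memoryless $\rho$ with these frequencies has $h(\rho)\ge\log m-O(1)$. So the regions converge to $K_\gamma$. Now let $\gamma\to0$ slowly. $\square$

These results limit what an invariance principle like that of [3] can deliver. Consider a function of tame families which is unchanged by substitutions. Suppose that it is continuous for $\Delta$ at the transforms of each regular family, with a modulus that does not depend on the list. By Theorem 5.1, on regular families it depends only on $\Sigma$ and on the odd part of $|A|-1$.

Finally, we point out two limits of the theorem. Our lists are chosen with knowledge of both families, and they are very long, since each expansion nearly doubles the alphabet. We make no claim that the most frequent pair rule attains the infimum. Moreover, the invariance holds for all tame families, but the upper bound uses that all words are admissible. We leave open the corresponding formula for sources with forbidden pairs.
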